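# Sharp growth conditions for uniqueness in negative dynamic programming with strongly concave aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted negative dynamic programs generated by a Koopmans aggregator. We assume that a bounded set of states can be reached in one period from every state $x$, at a loss of order at most $G(|x|)$, where $G(r)/r^2$ is nondecreasing. Suppose that the aggregator is jointly concave, strongly so in the next state, and that the certainty equivalent is concave. If $\int^\infty dr/\sqrt{G(r)}=\infty$, the value function is then the only nonpositive solution of the Bellman equation that is bounded on that set. When strong concavity is required only at zero continuation utility, the condition becomes $\int^\infty r\,dr/G(r)=\infty$, and the same is true for a class of coercive nonconcave problems. Both conditions are sharp: if the integral converges, some scalar deterministic problem in the class has two solutions. The same integrals give the worst-case speed of value iteration, up to constants in the exponent.

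**Keywords:** Negative Dynamic Programming; Recursive Utility; Bellman Equation; Strong Concavity; Value Iteration.

**JEL Classification:** C61, C65, D81

## 1 Introduction

The recursive objectives introduced by Koopmans [10] are usually studied through their Bellman equation. In negative dynamic programming (Strauch [19]), where returns may be unbounded from below, this equation can have solutions other than the value function, even under discounting. Bloise, Le Van and Vailakis [3, 4] discuss the sources of this multiplicity.

Most uniqueness theorems therefore restrict the candidate solutions or the growth of the feasible paths. The tools include weighted norms [5, 17], local contractions [18], transversality conditions [2, 8, 11] and cones of comparable functions [13, 15]. For additive nonnegative costs, Yu and Bertsekas [20, Theorem 5.1] prove that value iteration converges from any function lying between the optimal cost and a multiple of it. Bertsekas [1] obtains uniqueness in deterministic problems whose paths can be terminated at an arbitrarily small extra cost.

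Our starting point is the paper of Montrucchio and Privileggi [14], who use strong concavity of the aggregator to obtain optimal paths. In their stochastic model they also prove uniqueness for the Bellman equation, assuming that the constraint has a bounded selection and that the one-period return lies between two negative quadratics. Strong concavity supplies an upper quadratic bound, but the lower bound is a separate restriction. We ask how much of it is needed: *how fast may a strongly concave aggregator fall before the Bellman equation ceases to identify the value function?*

Let $G(|x|)$ bound the loss from using the bounded selection at $x$, with $G(r)/r^2$ nondecreasing. We keep discounting and the bounded selection throughout. For concave problems we take the curvature to be in the next state and the certainty equivalent to be concave. The answer depends on which of the two notions of strong concavity in [14] is adopted. If the curvature is present at every level of continuation utility, uniqueness holds for all problems with growth $G$ exactly when

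$$\int_1^\infty \frac{dr}{\sqrt{G(r)}}=\infty. \tag{1}$$

If it is required only at zero continuation utility, the exact condition is

$$\int_1^\infty \frac{r\,dr}{G(r)}=\infty. \tag{2}$$

Condition (2) is also exact for the nonconcave class of [14, Section 4]. Thus growth $r^2\log^2 r$ is allowed in the first case and $r^2\log r$ in the others, and neither power of the logarithm can be raised. The two notions of strong concavity agree for additive aggregators, so the gap between them is an effect of non-additivity. In each class the worst-case error after $N$ steps of value iteration is exponentially small in the relevant integral over $[1,e^N]$, up to constants in the exponent.

Several ingredients are borrowed. The nonconcave case is a state-dependent version of the multiplicative comparison in [12] and [14]. In the concave case we mix a plan with the bounded selection. Mixtures with a constant weight appear in proofs of transversality conditions, such as [7]. Our weight decreases slowly, in the manner of Gaffney's cutoff functions [6]. The integral in (1) has the form found by Keller [9] and Osserman [16] for elliptic inequalities, although their results are not used.

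Section 2 describes the model. Section 3 proves uniqueness and the error bounds. Section 4 constructs the matching examples and derives a consequence for Koopmans' equation. Two elementary lemmas are proved in the Appendix.

## 2 Preliminaries

Let $X\subseteq\mathbb R^n$ be the set of states, $Z$ a set of shocks, and $D(x,z)\subseteq X$ the set of feasible next states. The norm $|\cdot|$ is Euclidean. Put $D_z=\{(x,y):y\in D(x,z)\}$. The aggregator $W(x,y,z,\zeta)\in\mathbb R_-$ is defined for $(x,y)\in D_z$ and $\zeta\le0$. The certainty equivalent $\mathbf M(z,\cdot)$ maps $[-\infty,0]^Z$ into $[-\infty,0]$. The Bellman operator is

$$(\mathbf Bf)(x,z)=\sup_{y\in D(x,z)}W\big(x,y,z,\mathbf M(z,f(y,\cdot))\big).$$

As in [14], no measurability is imposed; expectations can be read as lower integrals. A problem is *deterministic* if $Z$ is a singleton, and $z$ is then omitted.

A feasible plan $\pi$ prescribes a next state after every history of shocks. Let $\pi_0$ be its first choice and $\pi^{z'}$ its continuation after the shock $z'$. The partial returns are given by $U_0=0$ and

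$$U_{N+1}(x,z,\pi)=W\big(x,\pi_0,z,\mathbf M(z,\,z'\mapsto U_N(\pi_0,z',\pi^{z'}))\big).$$

Under the hypotheses below they decrease to a limit $U_\infty$. The value function is $v=\sup_\pi U_\infty$.

A *growth function* is a function $G(r)=r^2L(r)$, where $L:\mathbb R_+\to[1,\infty)$ is continuous and nondecreasing. The following hypotheses are always in force.

**H. 1** *$W(x,y,z,\cdot)$ is nondecreasing, is Lipschitz with a constant $\beta\in(0,1)$, and tends to $-\infty$ as $\zeta\to-\infty$. We set $W(x,y,z,-\infty)=-\infty$.*

**H. 2** *$\mathbf M(z,\cdot)$ is monotone, and $\mathbf M(z,k)=k$ for constants $k$.*

**H. 3** *There are constants $K,\rho\ge1$ and a selection $d(x,z)\in D(x,z)$ such that*

$$|d(x,z)|\le\rho,\qquad W(x,d(x,z),z,0)\ge-K\,G(\rho+|x|).$$

Let $X_d$ be the range of $d$. A function $f:X\times Z\to[-\infty,0]$ is *admissible* if it is bounded on $X_d\times Z$. No growth condition or regularity is required of it. In a deterministic problem with a constant selection, every real-valued nonpositive function is admissible.

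We consider three hypotheses on the shape of the problem. In each, $\alpha>0$ is a constant.

**S. 1** *$W(x,y,z,0)\le-\alpha(1+|y|^2)$. Moreover, for $\chi\in[0,1]$ and bounded $\varphi\le0$,*

$$W(x,y,z,\chi\zeta)\le\chi W(x,y,z,\zeta)+(1-\chi)W(x,y,z,0),\qquad \mathbf M(z,\chi\varphi)\le\chi\mathbf M(z,\varphi).$$

**S. 2** *For every $z$, the set $D_z$ is convex, $W(\cdot,\cdot,z,\cdot)$ is concave on $D_z\times\mathbb R_-$, the function $W(x,y,z,0)+\frac\alpha2|y|^2$ is concave on $D_z$, and $\mathbf M(z,\cdot)$ is concave on bounded functions.*

**S. 3** *S.2 holds, and $W(x,y,z,\zeta)+\frac\alpha2|y|^2$ is concave on $D_z\times\mathbb R_-$ for every $z$.*

Assumptions B.1–B.7 of [14] imply H.1–3 and S.1 with $G(r)=r^2$. Hypotheses S.2 and S.3 are stochastic versions of W.6 and W.9 of [14], with positive curvature in $y$. They coincide when $W=u(x,y,z)+\beta\zeta$. We do not treat aggregators whose curvature is in $x$ alone.

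For $t\ge0$ define

$$\Lambda_1(t)=\int_1^{e^t}\frac{dr}{\sqrt{G(r)}},\qquad \Lambda_2(t)=\int_1^{e^t}\frac{r\,dr}{G(r)}.$$

**We take $p=2$ when working under S.1 or S.2, and $p=1$ when working under S.3.** Each $\Lambda_p$ is nondecreasing, concave and 1-Lipschitz, and vanishes at $0$ (Appendix A.1). In particular $\Lambda_p(t/2)\ge\Lambda_p(t)/2$.

The proofs are written in terms of losses. Put

$$C(x,y,z,\xi)=-W(x,y,z,-\xi),\quad R_z\varphi=-\mathbf M(z,-\varphi),\quad Tg=-\mathbf B(-g),\quad J=-v.$$

For $g\ge0$ let $\|g\|=\sup_{X_d\times Z}g$. Set

$$\mu=1+\frac{KG(2\rho)}{1-\beta},\qquad \mathcal F=\{g\ge0:\|g\|\le\mu\},\qquad r(x)=\rho+2|x|.$$

**Lemma 1** *The operator $T$ maps $\mathcal F$ into itself, and*

$$Tg(x,z)\le(K+\mu)\,G(r(x))\qquad\text{for } g\in\mathcal F. \tag{3}$$

*If $\|g\|<\infty$, then $T^Ng\in\mathcal F$ for large $N$, and each $T^Ng$ with $N\ge1$ is bounded on bounded sets of states, uniformly in $z$.*

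**Proof.** The choice $y=d(x,z)$ gives $Tg(x,z)\le KG(\rho+|x|)+\beta\|g\|$. Hence $\|Tg\|\le(1-\beta)(\mu-1)+\beta\|g\|$. All the claims follow, since $G(r(x))\ge1$. ■

**Lemma 2** *Assume S.1 or S.2. Then $T^N0\le J$ for all $N$. Let $g\ge0$ satisfy $Tg\le g$, with $g(y,\cdot)$ bounded for each $y$. Then $J\le g$. In a deterministic problem, the iterates $T^Ng$ decrease to a fixed point of $T$.*

**Proof.** By monotonicity, $T^N0\le-U_N\le-U_\infty$ for every plan. This gives the first claim.

Given $\delta>0$, choose a selection $h$ of $D$ such that

$$T_hg(x,z):=C\big(x,h(x,z),z,R_zg(h(x,z),\cdot)\big)\le g(x,z)+\delta.$$

The stationary plan generated by $h$ has $-U_N=T_h^N0$. Hence $J\le g'$ for every $g'\ge0$ with $T_hg'\le g'$.

Under S.1, take $\lambda>1$ and $\delta=\alpha(\lambda-1)/\lambda$. Then

$$T_h(\lambda g)\le\lambda T_hg-(\lambda-1)\alpha\le\lambda g.$$

So $J\le\lambda g$, and we let $\lambda\downarrow1$.

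Under S.2, let $\varphi\ge0$ be bounded. The function $k\mapsto R_z(\varphi+k)$ is convex on $\mathbb R_+$ and at most $\sup\varphi+k$, so $R_z(\varphi+k)\le R_z\varphi+k$. Therefore $g'=g+\delta/(1-\beta)$ satisfies $T_hg'\le g'$, and we let $\delta\downarrow0$.

The last claim follows from $\inf_N\inf_yC(x,y,T^Ng(y))=\inf_yC(x,y,\inf_NT^Ng(y))$. ■

Example 1 of [14] exhibits several solutions for an aggregator that is concave but not strongly concave. A variant shows that strong concavity alone does not remove them.

**Example 1** Let $X=D(x)=\mathbb R$, $1/16<\beta<1/4$, and

$$W(x,y,\zeta)=-x^2-y^2-(y-2x)^4+\beta\zeta.$$

The policy $y=2x$ gives $J(x)\le5x^2/(1-4\beta)$. The choice $y=0$ shows that $g(x)=x^2+16x^4$ satisfies $Tg\le g$. For small $\varepsilon>0$,

$$\min_y\big[(y-2x)^4+\beta\varepsilon y^4\big]=\frac{16\beta\varepsilon x^4}{(1+(\beta\varepsilon)^{1/3})^3}\ge\varepsilon x^4 .$$

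Thus $T^Ng$ decreases to a convex fixed point that is at least $\varepsilon x^4$, and so differs from $J$.

## 3 Uniqueness and value iteration

The main step is to bound the effect of the terminal loss. We say that *estimate* $(\mathrm E_p)$ holds if there is $c>0$ such that every bounded $X_0\subseteq X$ has a constant $A$ with

$$0\le T^Ng(x,z)-T^N0(x,z)\le A\,e^{-c\Lambda_p(N)}\qquad\text{for all } g\in\mathcal F,\ N\ge1,\ (x,z)\in X_0\times Z.$$

The left inequality is monotonicity. For the right one we use

$$s(x,y)=\frac{r(y)}{\sqrt{G(r(x))}},\qquad \Psi_t(x)=\Lambda_p\Big(\frac t2+\log r(x)\Big).$$

By Lemma 4 in Appendix A.1,

$$\Psi_{t+1}(y)-\Psi_t(x)\le s(x,y)^p\qquad\text{for all }x,y\in X,\ t\ge0. \tag{4}$$

Since (4) holds for every pair of states, no bound on the growth of feasible paths will be needed.

### 3.1 Coercive aggregators

**Proposition 1** *Under S.1, estimate $(\mathrm E_2)$ holds.*

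**Proof.** We have $r(y)^2\le(\rho^2+4)(1+|y|^2)$. Hence S.1 and (3) give a constant $c>0$ such that

$$C(x,y,z,0)\ge c\,s(x,y)^2\,Tg(x,z)\qquad\text{for all }g\in\mathcal F,\ (x,y)\in D_z. \tag{5}$$

Fix $N\ge1$ and $g\in\mathcal F$. Put $g_t=T^{N-t}g$, $j_t=T^{N-t}0$ and

$$\varepsilon_t(x)=\exp\big(c\,[\Psi_t(x)-\Lambda_2(N/2)]\big).$$

We prove by backward induction that

$$j_t(x,z)\ge(1-\varepsilon_t(x))\,g_t(x,z)\qquad\text{whenever }\varepsilon_t(x)<1.$$

For $t=N$ there is nothing to prove, because $\varepsilon_N\ge1$.

Let $t<N$, $y\in D(x,z)$ and $\varepsilon=\min\{1,\varepsilon_{t+1}(y)\}$. Then

$$C(x,y,z,R_zj_{t+1}(y,\cdot))\ge(1-\varepsilon)\,g_t(x,z)+\varepsilon\,C(x,y,z,0).$$

For $\varepsilon=1$ this is monotonicity. For $\varepsilon<1$ we have $t+1<N$, so $g_{t+1}(y,\cdot)$ is bounded, and the inequality follows from the induction hypothesis and S.1.

Write $s=s(x,y)$. By (5), the right-hand side is at least $[1-\varepsilon(1-cs^2)]\,g_t(x,z)$. By (4),

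$$\varepsilon(1-cs^2)\le\varepsilon_{t+1}(y)\,e^{-cs^2}\le\varepsilon_t(x).$$

Taking the infimum over $y$ completes the induction.

At $t=0$ we obtain $T^Ng-T^N0\le\varepsilon_0\,T^Ng$, which is also trivially true where $\varepsilon_0\ge1$. Since $\varepsilon_0(x)\le r(x)^c\,e^{-c\Lambda_2(N)/2}$, the result follows from (3). ■

### 3.2 Concave aggregators

Assume now S.2 or S.3. The set $X$ is then convex, being the projection of $D_z$. We follow a plan with weight $\chi$ and the bounded selection with weight $1-\chi$, and we lower $\chi$ in each period until it reaches zero. A step of relative size $\theta$ costs about $\theta^2G(r(x))$. Coercivity saves about $\theta\,r(y)^2$, which pays for a step of order $s^2$. Under S.3 the mixture saves about $\chi\,r(y)^2$, which pays for a step of order $s\sqrt\chi$. This accounts for the two integrals.

We first fix the constants. Take $x^\circ\in X_d$ and $b=d(x^\circ,z)$. The loss $C(\cdot,\cdot,z,0)$ is nonnegative at the midpoint of $(x,y)$ and $(x^\circ,b)$, so S.2 gives

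$$C(x,y,z,0)\ge\tfrac\alpha4|y-b|^2-KG(2\rho).$$

Also, $|y-b|^2\ge r(y)^2/8-3\rho^2$ for every $b\in X_d$. With $\gamma=\alpha/32$ and $K_1=\alpha\rho^2+KG(2\rho)$, it follows that

$$C(x,y,z,\xi)\ge\gamma\, r(y)^2-K_1,\qquad \tfrac\alpha2|y-b|^2\ge\gamma\, r(y)^2-K_1\quad(b\in X_d). \tag{6}$$

Choose $\nu\ge\mu$ with $KG(4\rho)+2K_1\le(1-\beta)\nu/2$, and put

$$K_2=K+\frac{\nu}{2(1-\beta)},\qquad c=\min\Big\{1,\frac\gamma{K_2}\Big\},\qquad \Phi(\chi)=\int_0^\chi\frac{du}{\sqrt u\,(1-u)}=\log\frac{1+\sqrt\chi}{1-\sqrt\chi}.$$

Note that $1-\chi\le4e^{-\Phi(\chi)}$.

**Lemma 3** *Let $(x,y)\in D_z$, $b\in X_d$ and $0<\chi<1$. There are $\chi'\in[0,\chi]$ and $b'\in X_d$ with the following properties.*

*i) Either $\chi'=0$ or $\Phi(\chi')\le\Phi(\chi)-c\,s(x,y)^p$.*

*ii) The points $\hat x=\chi x+(1-\chi)b$ and $\hat y=\chi'y+(1-\chi')b'$ satisfy $(\hat x,\hat y)\in D_z$, and for every $\xi\in\mathbb R_+$,*

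$$C\big(\hat x,\hat y,z,\chi'\xi+(1-\chi')\nu\big)\le\chi\,C(x,y,z,\xi)+(1-\chi)\nu .$$

**Proof.** Write $s=s(x,y)$ and define

$$\theta=\min\{\chi,\,c\sqrt\chi\,s^p\},\qquad 1-\chi'=\frac{1-\chi}{1-\theta},\qquad x'=\theta x+(1-\theta)b,\qquad b'=d(x',z).$$

Then $0\le\chi'\le\chi$ and $\chi-\chi'=\theta(1-\chi')$.

(i) If $\theta=\chi$, then $\chi'=0$. Otherwise

$$\Phi(\chi)-\Phi(\chi')\ge\frac{\chi-\chi'}{\sqrt\chi\,(1-\chi')}=\frac\theta{\sqrt\chi}=c\,s^p.$$

(ii) We have $(\hat x,\hat y)=\chi'(x,y)+(1-\chi')(x',b')$, which lies in $D_z$. Let $\iota=1$ if $p=1$ and $\iota=0$ if $p=2$. By convexity,

$$C\big(\hat x,\hat y,z,\chi'\xi+(1-\chi')\nu\big)\le\chi'C(x,y,z,\xi)+(1-\chi')\Big[C(x',b',z,\nu)-\iota\chi'\tfrac\alpha2|y-b'|^2\Big].$$

It is therefore enough to prove

$$C(x',b',z,\nu)-(1-\theta)\nu\le\theta\,C(x,y,z,\xi)+\iota\chi'\tfrac\alpha2|y-b'|^2. \tag{7}$$

Since $L$ is nondecreasing,

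$$G(\rho+|x'|)\le G(2\rho+\theta|x|)\le G(4\rho)+G(2\theta|x|)\le G(4\rho)+\theta^2G(r(x)).$$

Moreover $\theta\le\frac{1-\beta}2+\frac{\theta^2}{2(1-\beta)}$. By H.1 and H.3, the left side of (7) is at most

$$KG(4\rho)+K\theta^2G(r(x))-(1-\beta)\nu+\theta\nu\le K_2\theta^2G(r(x))-2K_1 .$$

By (6), the right side of (7) is at least $(\theta+\iota\chi')\gamma\,r(y)^2-2K_1$. So (7) follows from

$$\theta^2\le c\,(\theta+\iota\chi')\,s^2 .$$

For $p=2$ this holds because $\theta\le cs^2$. For $p=1$ it holds because $\theta^2\le c^2\chi s^2$ and $\chi\le\theta+\chi'$. ■

**Proposition 2** *Estimate $(\mathrm E_2)$ holds under S.2, and estimate $(\mathrm E_1)$ holds under S.3.*

**Proof.** Fix $N\ge0$ and $g\in\mathcal F$, and put $g_t=T^{N-t}g$, $j_t=T^{N-t}0$. Call $\chi\in[0,1)$ *allowed at* $(t,x)$ if

$$\Phi(\chi)\le c\,\big[\Lambda_p(N/2)-\Psi_t(x)\big]_+ .$$

We claim that for every such $\chi$, every $b\in X_d$ and every $z$,

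$$g_t\big(\chi x+(1-\chi)b,z\big)\le\chi\,j_t(x,z)+(1-\chi)\nu . \tag{8}$$

For $\chi=0$ this holds because $\|g_t\|\le\mu\le\nu$. At $t=N$ no other value of $\chi$ is allowed.

Suppose that (8) holds at $t+1$, and let $\chi>0$ be allowed at $(t,x)$. Take any $y\in D(x,z)$ and apply Lemma 3. By part (i) and (4), $\chi'$ is allowed at $(t+1,y)$. The induction hypothesis, together with the monotonicity and convexity of $R_z$, gives

$$R_zg_{t+1}(\hat y,\cdot)\le\chi'\xi+(1-\chi')\nu,\qquad\text{where }\xi=R_zj_{t+1}(y,\cdot)<\infty .$$

By part (ii), $g_t(\hat x,z)\le\chi\,C(x,y,z,\xi)+(1-\chi)\nu$. The point $\hat x$ does not depend on $y$, so taking the infimum over $y$ proves (8).

Now let $X_0$ be bounded. By (3) and (6), the infimum defining $T^{N+1}0(x,z)$ for $x\in X_0$ can be restricted to a bounded set $Y$ that does not depend on $N$, $x$ or $z$. Put $\bar\Psi=\sup_Y\Psi_0$, and define $\chi$ by $\Phi(\chi)=c\,[\Lambda_p(N/2)-\bar\Psi]_+$.

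Let $y\in Y\cap D(x,z)$ and $b=d(x,z)$. The choice $\chi y+(1-\chi)b$ is feasible at $(x,z)$. Using (8) at $(0,y)$, and then the convexity of $R_z$ and $C$, we get

$$T^{N+1}g(x,z)\le\chi\,C\big(x,y,z,R_zj_0(y,\cdot)\big)+(1-\chi)\,C(x,b,z,\nu).$$

Taking the infimum over $y$ yields

$$T^{N+1}g(x,z)-T^{N+1}0(x,z)\le4e^{c\bar\Psi}\big(KG(r(x))+\nu\big)\,e^{-c\Lambda_p(N/2)} .$$

Finally, $\Lambda_p(N/2)\ge(\Lambda_p(N+1)-1)/2$. ■

### 3.3 The uniqueness theorem

**Theorem 1** *Assume H.1–3. Suppose either that S.3 and (1) hold, with $p=1$, or that one of S.1, S.2 holds together with (2), with $p=2$. Then $v$ is the unique admissible solution of the Bellman equation.*

*Moreover, there is $c>0$, depending only on the problem, with the following property. For every admissible $f$ and every bounded $X_0\subseteq X$, there is a constant $A$ such that*

$$\sup_{X_0\times Z}|\mathbf B^Nf-v|\le A\,e^{-c\Lambda_p(N)}\qquad\text{for all }N\ge1. \tag{9}$$

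**Proof.** Estimate $(\mathrm E_p)$ holds by Propositions 1 and 2, and its right-hand side tends to zero. Let $j$ be the increasing limit of $T^N0$. By Lemma 1, $j\in\mathcal F$, and by monotonicity $j\le Tj$. Hence, on $X_0\times Z$,

$$j\le Tj\le T^Nj\le T^N0+Ae^{-c\Lambda_p(N)}\le j+Ae^{-c\Lambda_p(N)} .$$

Thus $Tj=j$. By (3) and Lemma 2, $j=J$.

For $g\in\mathcal F$, both $T^Ng$ and $J=T^NJ$ lie between $T^N0$ and $T^N0+Ae^{-c\Lambda_p(N)}$. This is (9) for $f=-g$.

For a general admissible $f$, Lemma 1 gives $T^k(-f)\in\mathcal F$ for some $k$. It also bounds the first $k$ iterates on $X_0\times Z$. Since $\Lambda_p(N-k)\ge\Lambda_p(N)-k$, inequality (9) holds with a larger $A$. Applying it to a fixed point gives uniqueness. ■

**Remark 1** For $G(r)=r^2$, case S.1 contains the uniqueness and convergence statements of [14, Theorem 2]. It also identifies the fixed point with $v$ without the constant subadditivity assumed in [14, Theorem 3].

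**Remark 2** In an additive deterministic problem, coercivity gives $\sum\beta^t|x_t|^2<\infty$ along paths of finite loss. Under (1) alone, this does not yield a transversality condition for functions of growth $G$. For instance, if $G(r)\sim r^2\log^2r$ and $\beta^tx_t^2=t^{-3/2}$, then $\beta^tG(|x_t|)\to\infty$.

## 4 Sharpness of the growth conditions

In each of the three classes, both the integral condition and the rate in Theorem 1 are best possible.

**Theorem 2** *Fix a growth function $G$, a number $\beta\in(0,1)$, and one of S.1, S.2, S.3, with its index $p$. There is a deterministic problem satisfying H.1–3 and the chosen hypothesis, in which $X$ is a closed interval, $D(x)=X$, the aggregator is continuous,*

$$W(x,y,0)\ge-K\,G(1+|x|+|y|)\qquad\text{for all }x,y\in X, \tag{10}$$

*and the following statements hold.*

*i) If $\Lambda_p$ is bounded, the Bellman equation has a continuous solution $w:X\to\mathbb R_-$ different from $v$.*

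*ii) If $\Lambda_p$ is unbounded, there are a continuous $f:X\to\mathbb R_-$, a state $x_0$ and constants $\kappa,c'>0$ such that*

$$|\mathbf B^Nf(x_0)-v(x_0)|\ge\kappa\,e^{-c'\Lambda_p(N)}\qquad\text{for all }N\ge1.$$

*For S.1 and S.3 the aggregator is additively time-separable. For S.2 and S.3, $W(\cdot,\cdot,0)$ is strongly concave in $(x,y)$, and $w$ is concave.*

In these problems $v$ is also a solution, by [14, Proposition 3]. Hypothesis H.3 follows from (10) with a constant selection.

**Proof.** If $L$ is bounded, then $\Lambda_p$ grows linearly. The loss $C=1+x^2+y^2+\beta\xi$ on $X=\mathbb R$ belongs to all three classes and satisfies $T^N(J+1)-J=\beta^N$. We may therefore assume that $L$ is unbounded.

Lemma 4 in Appendix A.1 gives, for each $q>1$,

$$\sum_{t<N}L(q^t)^{-p/2}=O\big(1+\Lambda_p(N)\big). \tag{11}$$

In the two concave constructions we use

$$m=\beta^{-1/2},\qquad P(u)=\int_0^{|u|}\tau\,L(\tau/m)\,d\tau .$$

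The function $P$ is continuously differentiable, $P(u)-u^2/2$ is convex, and $P(u)\le m^2G(|u|/m)$.

***Case S.1.*** Let $X=[1,\infty)$, $A=4/(1-\beta)$, $F=AG$, and

$$C(x,y,\xi)=\max\{x^2+y^2,\ F(x)-\beta F(y)\}+\beta\xi .$$

Then S.1 and (10) hold, and $TF\ge F$. For each $x$ the equation

$$y^2+\beta F(y)=F(x)-x^2$$

has a solution $y=h(x)\ge x$, because its left side is unbounded and is at most the right side when $y=x$. The choice $y=h(x)$ shows that $TF=F$.

Let $x_0=1$ and $x_{t+1}=h(x_t)$. The loss of the first $N$ periods of this path is $F(x_0)-\beta^NF(x_N)$. Put

$$e_t=\frac{x_t^2}{F(x_t)}=\frac1{AL(x_t)}.$$

This sequence is nonincreasing and at most $1/A$, and

$$\frac{F(x_{t+1})}{F(x_t)}=\frac{1-e_t}{\beta+e_{t+1}}\ge q:=\frac{1-1/A}{\beta+1/A}>1 .$$

If $x_t\ge q^{t/4}$, then $e_t\le1/L(q^{t/4})$. Otherwise $e_t\le q^{-t/2}$, since $F(x_t)\ge q^t$. By (11), $\sum_{t<N}e_t=O(1+\Lambda_2(N))$. Hence

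$$\beta^NF(x_N)\ge F(x_0)\prod_{t<N}\frac{1-e_t}{1+e_t/\beta}\ge\kappa\,e^{-c'\Lambda_2(N)}$$

for some $\kappa,c'>0$.

If $\Lambda_2$ is bounded, the total loss of the path is less than $F(x_0)$. So $F\ne J$, which proves (i). If $\Lambda_2$ is unbounded, Theorem 1 gives $J=F$. Then $J(x_0)-T^N0(x_0)\ge\beta^NF(x_N)$, which proves (ii) with $f=0$.

***Case S.2.*** Let $X=\mathbb R$ and $Q(x)=x^2$. Define

$$k(x)=x^2-\min_y\big[P(mx-y)+\beta y^2\big]=\max_u\big[2\beta mxu-\beta u^2-P(u)\big].$$

Thus $k$ is convex and $0\le k\le Q$. Put

$$C(x,y,\xi)=k(x)+P(mx-y)+\beta\max\Big\{\xi,\ \frac{\xi+y^2}2\Big\}.$$

This function is jointly convex, its slope in $\xi$ lies in $[\beta/2,\beta]$, and (10) holds. Moreover, $C(\cdot,\cdot,0)$ remains convex after subtracting the positive definite form $\frac12(mx-y)^2+\frac\beta2y^2$. So S.2 holds.

For $g\ge Q$ we have

$$Tg(x)=k(x)+\inf_y\big[P(mx-y)+\beta g(y)\big]. \tag{12}$$

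Hence $TQ=Q$ and $T(2Q)\le2Q$, and Lemma 2 gives $J\le Q$. The functions $g_N=T^N(2Q)$ are convex, lie between $Q$ and $2Q$, and decrease to a convex fixed point. Both (i) and (ii) will follow from

$$g_N(x_0)-Q(x_0)\ge\kappa\,e^{-c'\Lambda_2(N)} . \tag{13}$$

Let $x>0$, and let $y$ attain the infimum in (12) for some $g=g_i$. Suppose that $u=mx-y>0$. The right derivative of the objective at $y$ is nonnegative, so

$$uL(u/m)\le\beta g'_+(y)\le\frac{g(2mx)}{mx}\le8mx .$$

Thus $\delta=u/(mx)$ satisfies $\delta L(\delta x)\le8$. Either $\delta\le x^{-1/2}$, or $\delta\le8/L(\sqrt x)$. Whatever the sign of $u$, we conclude that

$$y\ge mx\,(1-\eta(x)),\qquad\text{where }\eta(x)=x^{-1/2}+\frac8{L(\sqrt x)} .$$

The function $\eta$ decreases to zero. Choose $x_0\ge1$ with $\eta(x_0)\le\min\{1/2,\,1-m^{-1/2}\}$. Given $N$, let $x_{t+1}$ attain the infimum in (12) for $x=x_t$ and $g=g_{N-t-1}$. Then $x_t\ge m^{t/2}x_0$, so (11) gives $\sum_{t<N}\eta(x_t)=O(1+\Lambda_2(N))$.

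Using $x_{t+1}$ as a feasible choice in $Q=TQ$, we find

$$(g_{N-t}-Q)(x_t)\ge\beta\,(g_{N-t-1}-Q)(x_{t+1}).$$

Therefore

$$g_N(x_0)-Q(x_0)\ge\beta^Nx_N^2\ge\prod_{t<N}(1-\eta(x_t))^2\ge\exp\Big(-4\sum_{t<N}\eta(x_t)\Big).$$

This proves (13).

***Case S.3.*** The line $y=mx$ is now replaced by a convex curve whose orbits have finite quadratic loss.

*Step 1: the aggregator.* Put $b_t=L(m^{t/2})^{-1/2}$, and fix $\delta\in(0,1/2]$ with $e^{3\delta}<m^{1/2}$. Let $(\lambda_t)$ be the sequence provided by Lemma 5 in Appendix A.2. By that lemma and (11),

$$\Sigma_N:=\sum_{t<N}\lambda_t=O\big(1+\Lambda_1(N)\big). \tag{14}$$

Define

$$\Pi_t=\prod_{i<t}(1-\lambda_i),\qquad \Delta_t=m^t\sqrt{\lambda_t\Pi_t},\qquad a_t=\sum_{i<t}\Delta_i .$$

The ratios

$$\frac{\Delta_{t+1}}{\Delta_t}=m\sqrt{(1-\lambda_t)\,\lambda_{t+1}/\lambda_t}$$

are nondecreasing and lie in $[me^{-2\delta},m]$. In particular they exceed $m^{1/2}$. With $K_3=(1-m^{-1/2})^{-1}$, we obtain

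$$a_{t+1}\le K_3\Delta_t,\qquad \lambda_t\Delta_t\,m^{-t/2}\to\infty . \tag{15}$$

Let $X=\mathbb R_+$. Let $h$, $F$ and $\sigma$ be the functions that are affine on each $[a_t,a_{t+1}]$ and satisfy

$$h(a_t)=a_{t+1},\qquad F(a_t)=\beta^{-t}\Pi_t=\frac{\Delta_t^2}{\lambda_t},\qquad \sigma(a_t)=t .$$

On $[a_t,a_{t+1}]$ the slopes of $h$ and $F$ are, respectively,

$$\frac{\Delta_{t+1}}{\Delta_t}\qquad\text{and}\qquad\frac{\Delta_t}{\lambda_t}\Big(\frac{1-\lambda_t}\beta-1\Big).$$

Both are positive and nondecreasing in $t$, so $h$ and $F$ are increasing and convex. Also $h(x)\le m(1+x)$ and $\sigma(h(x))=\sigma(x)+1$. Put

$$C(x,y,\xi)=x^2+y^2+P\big([h(x)-y]_+\big)+\beta\xi .$$

This aggregator is additive and satisfies S.3 and (10).

*Step 2: the iterates.* The function $F-\beta F\circ h$ is affine on each $[a_t,a_{t+1}]$ and equals $\Delta_t^2$ at $a_t$. The function $x^2+h(x)^2$ is convex, and by (15) its value at $a_t$ is at most $A\Delta_t^2$, where $A=2K_3^2$. Hence

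$$x^2+h(x)^2\le A\,\big[F(x)-\beta F(h(x))\big]\qquad\text{for all }x\ge0.$$

The choice $y=h(x)$ now gives $T(AF)\le AF$ and $Tg_0\le g_0$, where $g_0=(A+1)F$. In particular $J\le AF$.

The functions $g_N=T^Ng_0$ decrease to a fixed point. They and their limit are convex and nondecreasing in $x$, hence continuous. As before, it suffices to prove, for a suitable $x_0$, that

$$g_N(x_0)-J(x_0)\ge\kappa\,e^{-c'\Lambda_1(N)} . \tag{16}$$

Let $x_0,\dots,x_N$ be optimal for the $N$-period problem with terminal loss $g_0$. Using the same first $N$ choices in the infinite-horizon problem gives

$$g_N(x_0)-J(x_0)\ge\beta^N(g_0-J)(x_N)\ge\beta^NF(x_N). \tag{17}$$

*Step 3: optimal choices cannot fall far below $h$.* Let $x\in[a_t,a_{t+1}]$, and let $y$ minimize $C(x,y,g_i(y))$ for some $i$. Suppose that $u=h(x)-y>0$. Then $y<a_{t+2}$. The right derivative of the objective at $y$ is nonnegative, so

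$$uL(u/m)\le2y+\beta\,(g_i)'_+(y)\le2a_{t+2}+\frac{g_0(a_{t+3})}{\Delta_{t+2}}\le K_4\frac{\Delta_t}{\lambda_t},$$

where $K_4=2mK_3+(A+1)\beta^{-3}$.

By (15), there is $t_0$ such that $\lambda_t\Delta_t\ge m^{1+t/2}$ for $t\ge t_0$. For these $t$, either $u\le\lambda_t\Delta_t$, or

$$L(u/m)\ge b_t^{-2}\ge\big(\delta e^{-\delta}/\lambda_t\big)^2 .$$

In both cases $u\le K_5\lambda_t\Delta_t$, with $K_5$ independent of $t$, $x$ and $i$. Enlarge $t_0$ so that $K_5\lambda_{t_0}\le1/2$. Then $y\ge a_t$, and the slope of $\sigma$ on $[a_t,\infty)$ is at most $1/\Delta_t$. Therefore

$$\sigma(y)\ge\sigma(x)+1-K_5\lambda_t\qquad\text{for }x\in[a_t,a_{t+1}],\ t\ge t_0. \tag{18}$$

Inequality (18) also holds when $u\le0$.

*Step 4: conclusion.* Take $x_0=a_{t_0}$. Along the optimal path, (18) first gives $\sigma(x_i)\ge t_0+i/2$. Applying it again, we get

$$\sigma(x_N)\ge N-K_5\sum_{i<N}\lambda_{\lfloor i/2\rfloor}\ge N-2K_5\Sigma_N .$$

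Let $t=\min\{N,\lfloor\sigma(x_N)\rfloor\}$. Then

$$\beta^NF(x_N)\ge\beta^{N-t}\,\Pi_t\ge\beta^{\,1+2K_5\Sigma_N}\,e^{-2\Sigma_N}.$$

Together with (14) and (17), this proves (16). ■

Theorems 1 and 2 combine into a characterization. It concerns the whole class with a given growth bound; an individual problem may of course have a unique solution beyond the threshold.

**Corollary 1** *Fix a growth function $G$ and $\beta\in(0,1)$. Every problem satisfying H.1–3 and S.3 has a unique admissible solution of the Bellman equation if and only if (1) holds. With S.1 or S.2 in place of S.3, the necessary and sufficient condition is (2).*

**Example 2** For $G(r)=r^2\log^\tau(e+r)$, the worst-case errors of value iteration are as follows. The constant $c$ may differ between the upper and the lower bound.

| | S.1 or S.2 | S.3 |
|---|---|---|
| $0\le\tau<1$ | $\exp(-cN^{1-\tau})$ | $\exp(-cN^{1-\tau/2})$ |
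| $\tau=1$ | $N^{-c}$ | $\exp(-c\sqrt N)$ |
| $1<\tau<2$ | uniqueness may fail | $\exp(-cN^{1-\tau/2})$ |
| $\tau=2$ | uniqueness may fail | $N^{-c}$ |
| $\tau>2$ | uniqueness may fail | uniqueness may fail |

For $1<\tau\le2$, uniqueness holds for every additive problem in class S.2 and fails for a non-additive one.

**Remark 3** If $L$ is unbounded, then $\Lambda_p(N)=o(N)$, so the convergence in Theorem 2(ii) is slower than geometric at a fixed state. Beyond quadratic growth, Theorem 1 therefore cannot be derived from a contraction in a weighted supremum norm.

The same thresholds govern Koopmans' equation

$$V({}_0\mathbf x)=W\big(x_0,x_1,V({}_1\mathbf x)\big), \tag{19}$$

where ${}_t\mathbf x=(x_t,x_{t+1},\dots)$ and $V$ maps feasible paths into $[-\infty,0]$. Paths carry the product topology.

**Corollary 2** *Consider a deterministic problem satisfying the hypotheses of Theorem 1 with a constant selection $d\equiv\bar x$. Every upper semicontinuous solution of (19) that is finite at $(\bar x,\bar x,\dots)$ equals $U_\infty$. In each problem of Theorem 2(i), there is an upper semicontinuous solution that is finite on all constant paths and differs from $U_\infty$.*

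**Proof.** Let $V$ be a solution as in the first statement. Iterating (19) from $V\le0$ gives $V\le U_\infty$. Let $w(x)$ be the supremum of $V$ over the paths starting at $x$. Since $W(x,y,\cdot)$ commutes with suprema, $w$ is an admissible solution of the Bellman equation. Hence $w=v$.

Fix a path with $U_\infty({}_0\mathbf x)>-\infty$. For each $N$, replace its tail ${}_N\mathbf x$ by a path from $x_N$ on which

$$V\ge v(x_N)-1\ge U_\infty({}_N\mathbf x)-1.$$

By H.1, the value of $V$ on the resulting path is at least $U_\infty({}_0\mathbf x)-\beta^N$. These paths converge to ${}_0\mathbf x$, so upper semicontinuity gives $V({}_0\mathbf x)\ge U_\infty({}_0\mathbf x)$.

For the second statement, let $w$ be as in Theorem 2(i). By Lemma 2, $w\le v$, with strict inequality somewhere. Define

$$V_0({}_0\mathbf x)=w(x_0),\qquad V_{N+1}({}_0\mathbf x)=W\big(x_0,x_1,V_N({}_1\mathbf x)\big).$$

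These functions are continuous, and they decrease because $\mathbf Bw=w$. Their limit $V$ is upper semicontinuous and solves (19). It is finite on constant paths because $W(x,x,\cdot)$ is a contraction. Finally, $V({}_0\mathbf x)\le w(x_0)$, so $V\ne U_\infty$. ■

**Remark 4** Section 2 of [14] obtains further solutions of (19) by assigning the value $-\infty$ to paths with $\limsup|x_t|>k$, and describes them as upper semicontinuous. When $D(x)=\mathbb R^n$ they are not upper semicontinuous in the product topology, as one sees by approximating a constant path of norm greater than $k$ by its truncations to zero. They are therefore consistent with Corollary 2.

## A Appendix

### A.1 The growth integrals

Put $\ell(u)=L(e^u)^{-1/2}$. This function is nonincreasing with values in $(0,1]$. The substitution $r=e^u$ gives

$$\Lambda_p(t)=\int_0^t\ell(u)^p\,du .$$

Hence $\Lambda_p$ is nondecreasing, concave and 1-Lipschitz.

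**Lemma 4** *Let $p\in\{1,2\}$. For $a,b\ge1$ and $t\ge0$,*

$$\Lambda_p\Big(\frac{t+1}2+\log b\Big)-\Lambda_p\Big(\frac t2+\log a\Big)\le\Big(\frac b{\sqrt{G(a)}}\Big)^p .$$

*For $q>1$ and $N\ge1$,*

$$\sum_{i=0}^{N-1}L(q^i)^{-p/2}\le1+\max\Big\{1,\frac1{\log q}\Big\}\,\Lambda_p(N).$$

**Proof.** Let $\delta=\log(b/a)$. By concavity, the left side of the first inequality is at most

$$\ell\big(\tfrac t2+\log a\big)^p\big(\tfrac12+\delta\big)\le\ell(\log a)^p\big[\tfrac12+\delta\big]_+ .$$

For $p=1,2$ we have $[\frac12+\delta]_+\le[1+p\delta]_+\le e^{p\delta}$. Since $\ell(\log a)\,e^\delta=b/\sqrt{G(a)}$, the first inequality follows.

The sum is at most

$$1+\int_0^N\ell(u\log q)^p\,du=1+\frac{\Lambda_p(N\log q)}{\log q}.$$

Now use the monotonicity of $\Lambda_p$ if $\log q\le1$, and its concavity otherwise. ■

### A.2 A log-convex majorant

**Lemma 5** *Let $1\ge b_0\ge b_1\ge\cdots$ be positive numbers tending to zero, and let $0<\delta\le1/2$. There is a positive sequence $(\lambda_t)$ tending to zero such that:*

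*i) $\delta e^{-\delta}b_t\le\lambda_t\le\delta$;*

*ii) the ratios $\lambda_{t+1}/\lambda_t$ are nondecreasing and lie in $[e^{-\delta},1]$;*

*iii) $\sum_{t<N}\lambda_t\le2\sum_{t<N}b_t$ for all $N$.*

**Proof.** Put

$$\lambda_t=\delta\sum_{j\ge0}(b_j-b_{j+1})\,e^{-\delta t/(j+1)} .$$

Then $\lambda_t\le\delta b_0\le\delta$, and $\lambda_t\to0$ by dominated convergence. Keeping only the terms with $j\ge t$ gives the lower bound in (i).

The bounds in (ii) hold term by term. The Cauchy–Schwarz inequality gives $\lambda_{t+1}^2\le\lambda_t\lambda_{t+2}$, so the ratios are nondecreasing.

For (iii), observe that

$$\delta\sum_{t<N}e^{-\delta t/(j+1)}\le\min\{\delta N,\ \delta+j+1\}\le2\min\{N,\,j+1\},$$

and that $\sum_j(b_j-b_{j+1})\min\{N,j+1\}=\sum_{t<N}b_t$. ■
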